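# Functional central limit theorem with mean-uncertainty under reordering and time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Li proved that an i.i.d. sequence under sublinear expectation with uniformly integrable squares, centred by its conditional means in chronological order, converges to a $G$-Brownian motion with variance interval $[\underline V,\overline V]$. We determine how far the order of conditioning can be changed. The upper variance survives every deterministic reordering, but the lower variance need not. When a backlog $d_n\to\infty$ with $d_n=o(n)$ is allowed, the worst-case limit is a $G$-Brownian motion with interval $[V_*,\overline V]$. Here $V_*$ is given by a rate-distortion function and a capacity, and $V_*/\underline V$ can be arbitrarily small. Under uniform integrability of log-likelihoods, time reversal is asymptotically the worst of all orders, for every test functional. We identify its limit, which is not a $G$-Brownian motion if $V_*>0$. An example shows that bounded relative entropy cannot replace this integrability condition. For a bandit with two distinct non-degenerate Gaussian arms, the original limit holds if and only if the backlog is $o(n)$.

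## 1 Introduction

A classical i.i.d. sample may be read in any order. Peng's independence [14], in contrast, has a direction (see Hu [9]). The direction does not affect the value of an ordinary sum. It matters once the summands are centred by conditional expectations, as they are in the central limit theorem (CLT) with mean-uncertainty.

Let $\mathcal P_0$ be a convex and weakly compact set of laws on $\mathbb R$ with
$$\lim_{M\to\infty}\sup_{\mu\in\mathcal P_0}\int(x^2-M)^+\,d\mu=0,\tag{1.1}$$
and let $[\underline V,\overline V]$ be the range of the variance $V(\mu)$ on $\mathcal P_0$. Let $\mathcal P$ consist of the laws on $\mathbb R^{\mathbb N}$ under which the conditional law of each coordinate $X_i$, given $\mathcal F_{i-1}=\sigma(X_1,\dots,X_{i-1})$, belongs to $\mathcal P_0$. For $P\in\mathcal P$ and a deterministic permutation $\tau$ of $[n]=\{1,\dots,n\}$, let $S^{P,\tau}$ be the polygonal path with
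$$S^{P,\tau}_{k/n}=\frac1{\sqrt n}\sum_{j\le k}\Big(X_{\tau(j)}-E_P[X_{\tau(j)}\mid X_{\tau(1)},\dots,X_{\tau(j-1)}]\Big).$$
Guo and Li [8, Theorem 3.1] (see also Li [11]) proved that, when $\tau_n$ is the identity,
$$\lim_{n\to\infty}\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\tau_n})]=\mathbb E^{\mathcal P_{[\underline V,\overline V]}}[\varphi]\tag{1.2}$$
for continuous $\varphi$ of linear growth. Here $\mathbb E^{\mathcal Q}=\sup_{Q\in\mathcal Q}E_Q$, and $\mathcal P_\Theta$ is the set of laws of continuous martingales $B$ on $[0,1]$, started at zero, with $\langle B\rangle_t=\int_0^t\sigma_s^2\,ds$ and $\sigma_s^2\in\Theta$.

Their proof builds on Dolinsky, Nutz and Soner [6]. Related CLTs for sets of measures and for bandits are due to Chen and Epstein [2] and Chen, Epstein and Zhang [3]. For zero means, Zhang [19] found necessary and sufficient conditions, and Song [16] recently obtained a Berry–Esseen bound. These works do not change the order of conditioning. The effect of the order on prediction was studied by Merhav and Weissman [13] and by Cohen, Merhav and Weissman [4]. They use the invariance of entropy under reordering to bound the expected total loss for a given law. Our Proposition 2.2 is a bound of this kind.

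We ask whether (1.2) survives when observations are reported out of order, as outcomes of a clinical trial may be. We give three answers.

- For orders with a small backlog, the optimal lower variance is the constant $V_*$ of Definition 2.1. Reversing consecutive blocks attains the entire functional limit (Theorem 4.1).
- Under the integrability condition (3.3), full time reversal is the worst order. The limit consists of martingales that obey a pathwise cumulative constraint (Theorem 3.2).
- If $\underline V>0$ and $\mathcal P_0$ is not a singleton, (1.2) requires a backlog $o(n)$. It holds for all such orders exactly when $V_*=\underline V$ (Corollary 4.2).

The main difficulty is in the construction for time reversal. The volatility must react to the past of the reversed path, while the law $P$ has to be built forwards, before that past exists. Proposition 2.5 resolves this by allowing a reversed centred sum to be selected in advance, at a negligible cost in information.

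Several ingredients are borrowed. Comparing a rate-distortion function with a capacity is Shannon's idea [15]. Blocks that describe their predecessors appear in Ahlswede [1], and our stack of bits is modelled on bits-back coding (see [17]). Conditioning on an event to obtain a strong converse is a known method (see Tyagi and Watanabe [18]). The repeated enlargement of the filtration in Proposition 2.5 is a discrete relative of the Brownian bridge transformation of Jeulin and Yor [10].

Section 2 introduces $V_*$ and the coding tools. Sections 3 and 4 prove the two functional CLTs. Section 5 treats bandits and gives examples. Standard estimates are collected in the Appendix.

## 2 Reordered model on canonical space

### 2.1 Centring along a permutation

Throughout, $\mathcal P_0$ is as above and has at least two elements, so $\overline V>0$. For a singleton the order is irrelevant.

The set $\mathcal P_0$ is defined by countably many linear inequalities. Hence *conditional expectations of random elements of $\mathcal P_0$ belong to $\mathcal P_0$*. In particular, under $P\in\mathcal P$ the law of $X_i$ given any sub-$\sigma$-field of $\mathcal F_{i-1}$ is in $\mathcal P_0$. Conversely, membership in $\mathcal P$ can be checked after conditioning on additional variables.

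Given $P$ and $\tau$, write
$$Z_j=X_{\tau(j)},\qquad m_j=E_P[Z_j\mid Z_{<j}],\qquad \xi_j=Z_j-m_j.$$
Let $\|\cdot\|$ be the supremum norm. Let $\mathcal C$ be the class of continuous functionals on $C([0,1])$ with $\varphi(\omega)=O(1+\|\omega\|^2)$.

By (1.1), the variables $m_j^2$ and $\xi_j^2$ are uniformly integrable over all $n,j,P,\tau$. By Proposition A.1, the laws of all the paths $S^{P,\tau}$ are tight, with uniformly integrable squared norms. The same holds for $\mathcal P_{[0,\overline V]}$. Thus limit statements for bounded $1$-Lipschitz functionals extend to $\mathcal C$, and
$$\varpi(\delta):=\sup_{n,P,\tau}E_P\Big[\sup_{|t-s|\le\delta}|S^{P,\tau}_t-S^{P,\tau}_s|\Big]\longrightarrow0\qquad(\delta\to0).$$

### 2.2 Shannon variance

Logarithms are to base 2. We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and relative entropy. The quadratic Wasserstein distance is $\mathcal W_2$. Put
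$$R_\mu(v)=\inf\{I(X;Y):X\sim\mu,\ E(X-Y)^2\le v\},$$
and, for $\mu\in\mathcal P_0$,
$$C(\mu)=\sup\{E\,D(\kappa\|\mu):\kappa\text{ is a random element of }\mathcal P_0,\ E\kappa=\mu\}.$$
Mutual information is a supremum over finite quantizations, so finitely-valued $\kappa$ suffice. Let $C^*=\sup_{\mu\in\mathcal P_0}C(\mu)$.

For $\mu\in\mathcal P_0$, the function $R_\mu$ is finite, convex and nonincreasing on $(0,\infty)$. It vanishes for $v\ge V(\mu)$ and is positive for $v<V(\mu)$, by Proposition A.2(a). Hence it is strictly decreasing on $(0,V(\mu)]$. Shannon's bounds [7, Chapter 9] read
$$h(\mu)-\tfrac12\log(2\pi ev)\le R_\mu(v)\le\tfrac12\log^+(V(\mu)/v).\tag{2.1}$$
An optimal coupling and the data processing inequality give
$$R_\mu\big((\sqrt v+\mathcal W_2(\mu,\mu'))^2\big)\le R_{\mu'}(v).\tag{2.2}$$

**Definition 2.1.** The *Shannon variance* of $\mathcal P_0$ is
$$V_*=\inf\{v>0:R_\mu(v)\le C(\mu)\text{ for some }\mu\in\mathcal P_0\}.$$
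Let $\mathcal K$ be the closed convex hull of
$$\{(v,r)\in\mathbb R^2:0<v\le V(\mu),\ r\ge R_\mu(v)-C(\mu)\text{ for some }\mu\in\mathcal P_0\},$$
and set $\Gamma(v)=\inf\{r:(v,r)\in\mathcal K\}$ for $0\le v\le\overline V$.

The definitions give $V_*\le\underline V$, $\Gamma<\infty$ on $(0,\overline V]$, and $\Gamma\le0$ on $[V_*,\overline V]$. If $C^*<\infty$, then $\Gamma$ is convex, lower semicontinuous and at least $-C^*$. If $C^*=\infty$, then $V_*=0$ by (2.1). In that case the closed convex set $\mathcal K$ is unbounded below, so $\Gamma\equiv-\infty$.

We use the following inequality several times. Let $Z_1,\dots,Z_\ell$ be random variables with average law $\bar\mu$, let $y_j$ be $\mathcal H_j$-measurable, and let $\lambda$ be any law. Then
$$\ell\,R_{\bar\mu}\Big(\frac1\ell\sum_jE(Z_j-y_j)^2\Big)\le\sum_jE\,D\big(\mathrm{Law}(Z_j\mid\mathcal H_j)\,\|\,\lambda\big).\tag{2.3}$$
Indeed, for an independent uniform index $\iota$, the right side is at least $\ell\,I(Z_\iota;y_\iota)$.

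**Proposition 2.2.** *Let $P\in\mathcal P$, let $Z_1,\dots,Z_\ell$ be distinct coordinates in any order, and let $y_j$ be a function of $Z_{<j}$. Then $\sum_jE_P(Z_j-y_j)^2\ge\ell V_*$.*

*Proof.* Take $\mathcal H_j=\sigma(Z_{<j})$ and $\lambda=\bar\mu\in\mathcal P_0$ in (2.3). The right side equals $D(\mathrm{Law}(Z)\|\bar\mu^{\otimes\ell})$. By the chain rule in chronological order, it also equals $\sum_jE\,D(\kappa_j\|\bar\mu)$. Here $\kappa_j\in\mathcal P_0$ is the law of $Z_j$ given the chronologically earlier members of the list. This sum is at most $\ell\,C(\bar\mu)$. ∎

### 2.3 Codes and selection of the centred sum

We need the two coding theorems in the following forms.

**(C)** Let $\mu=\sum_ap_a\kappa_a$ be a finite mixture with positive weights, and let $0<\alpha<I_0:=\sum_ap_aD(\kappa_a\|\mu)$. For large $L$ there are $2^{\lfloor\alpha L\rfloor}$ words $(a_1,\dots,a_L)$, with common letter frequencies tending to $p$, such that the word can be recovered from a sample of $\bigotimes_i\kappa_{a_i}$ with exponentially small error probability. This is the constant composition coding theorem [5, Chapter 10], applied to a fine quantization of the output.

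**(S)** If $\mu$ has finite variance and $v>0$, there are finite sets $\mathcal D_L\subset\mathbb R^L$ with $\log|\mathcal D_L|\le L(R_\mu(v)+o(1))$ and $\int\mathrm{dist}(x,\mathcal D_L)^2\,d\mu^{\otimes L}\le L(v+o(1))$. See [7, Section 9.6].

For a random vector $Z$ and a finitely-valued variable $Y$, write
$$\zeta(Z\mid Y)=\sum_i\big(Z_i-E[Z_i\mid Y,Z_{<i}]\big).$$

**Definition 2.3.** A *code* of length $L$ is a triple $(U,Z,Y)$ such that:

- $U$ is uniform on $\{0,1\}^b$ for some $b\ge0$;
- given $U$, the coordinates of $Z\in\mathbb R^L$ are independent, with laws in $\mathcal P_0$;
- $Y$ is finitely-valued, and $U$ is a function of $(Z,Y)$.

Its *variance* is $E[\zeta(Z\mid Y)^2]/L$, which is at most $\overline V$. Its *cost* is $(H(Y)-b)/L$.

**Proposition 2.4.** *For $(v,r)\in\mathcal K$ and $\varepsilon>0$, there is a code with positive variance within $\varepsilon$ of $v$ and with cost at most $r+\varepsilon$.*

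*Proof.* Concatenating independent codes averages their variances and costs, with weights proportional to the lengths. So the points for which the assertion holds for every $\varepsilon$ form a closed convex set. It therefore suffices to consider $0<v\le V(\mu)$ and $r=R_\mu(v)-I_0$, where $\mu$ and $I_0$ are as in (C) and all $\kappa_a\in\mathcal P_0$.

Let $L\to\infty$. By (C) and a diagonal argument, we can index words by a uniform string $U$ of $b=L(I_0+o(1))$ bits, so that the output $Z$ has a decoder $\hat U(Z)$ with vanishing error probability. If $I_0=0$, we use one word. Fano's inequality gives $H(U\oplus\hat U)=o(L)$, and hence
$$D(\mathrm{Law}(Z)\|\mu^{\otimes L})=E\,D(\mathrm{Law}(Z\mid U)\|\mu^{\otimes L})-I(U;Z)=o(L).\tag{2.4}$$

Let $Z'\sim\mu^{\otimes L}$. By the law of large numbers, the expected squared $\mathcal W_2$-distance between the empirical laws of $Z$ and $Z'$ tends to zero. Sort both vectors, and apply the same uniform random permutation to both. This couples a randomly permuted $Z$ with an i.i.d. sample, at expected squared distance $o(L)$. Consequently, after a suitable fixed permutation of coordinates, the set in (S) satisfies $E\,\mathrm{dist}(Z,\mathcal D_L)^2\le L(v+o(1))$.

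Let $Y$ consist of $U\oplus\hat U$ and a point of $\mathcal D_L$ nearest to $Z$. Then $(U,Z,Y)$ is a code with $H(Y)\le L(R_\mu(v)+o(1))$. Its cost is at most $r+o(1)$, and its variance $v_L$ is at most $v+o(1)$.

For the reverse inequality, (2.3) and (2.4) give
$$L\,R_{\bar\mu}(v_L)\le I(Z;Y)+D(\mathrm{Law}(Z)\|\mu^{\otimes L})\le L(R_\mu(v)+o(1)).$$
Since $\mathcal W_2(\bar\mu,\mu)\to0$, inequality (2.2) and the strict monotonicity of $R_\mu$ show that $\liminf v_L\ge v$. ∎

Let $\gamma$ be standard normal. For $q\in\mathbb N$, let $\chi:\mathbb R\to[q]$ label $q$ intervals of equal Gaussian probability. Put
$$z_c=E[\gamma\mid\chi(\gamma)=c],\qquad e_q=E|\gamma-z_{\chi(\gamma)}|.$$
Then $e_q>0$ and $e_q\to0$. The next proposition makes the centred sum of a block nearly a function of a variable that is *independent of the block*.

**Proposition 2.5.** *Fix a code of length $L$ and variance $v>0$, and fix $q$ and $\varepsilon>0$. Let $(U,Z,Y)$ be the concatenation of $m$ independent copies, and let $N=mL$. There are finitely-valued variables $c,T,W$ with the following properties.*

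(i) *$c$ is uniform on $[q]$ and independent of $(U,Z)$.*

(ii) *$(U,c)$ is a function of $(Z,T)$.*

(iii) *$W$ is a uniform string of $\lceil H(Y)+\varepsilon N\rceil$ bits, conditionally independent of $(U,Z,c)$ given $T$. For some function $f$, the probability of $T\ne f(W)$ is exponentially small in $N$.*

(iv) *$\limsup_{m\to\infty}E\big|\zeta(Z\mid T)/\sqrt{Nv}-z_c\big|\le2e_q$.*

*Proof.* Fix a multiple $K$ of $q$. For $k\le K$, define recursively
$$\gamma_k=\zeta(Z\mid Y,s_1,\dots,s_{k-1})/\sqrt{Nv},\qquad s_k=\chi(\gamma_k).$$
All of these are functions of $(Z,Y)$.

We claim that $\gamma_k$ is asymptotically standard normal, conditionally on each value of $s_{<k}$. Let $\xi_i^{(k)}$ be the summands of $\zeta(Z\mid Y,s_{<k})$. The law of large numbers gives $N^{-1}\sum_i(\xi_i^{(1)})^2\to v$ in $L^1$. Moreover,
$$\sum_iI(Z_i;s_{<k}\mid Y,Z_{<i})\le K\log q.$$
By Proposition A.2(a), $\sum_iE(\xi^{(k)}_i-\xi^{(1)}_i)^2=o(N)$. Hence $N^{-1}\sum_i(\xi_i^{(k)})^2\to v$ in $L^1$. Uniform integrability gives $N^{-1}E\max_i(\xi_i^{(k)})^2\to0$.

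By induction, each value of $s_{<k}$ has probability tending to $q^{1-k}$. Conditioning on that value therefore preserves both limits. It also preserves the martingale property, because $s_{<k}$ is in the initial $\sigma$-field. These two limits imply the martingale CLT [12, Theorem 2.3], which proves the claim. In particular, $(s_1,\dots,s_K)$ is asymptotically uniform on $[q]^K$.

Let $\pi(k)$ be the lexicographic rank of $(s_k,k)$ among the $K$ such pairs. Let $\iota$ be uniform on $[K]$ and independent of $(U,Z,Y)$. Set
$$T=(Y,\iota,s_1,\dots,s_{\iota-1}),\qquad c=\lceil q\,\pi(\iota)/K\rceil.$$
Given $(U,Z,Y)$, the map $\pi$ is a fixed bijection, so (i) holds. Property (ii) holds because $(Z,Y)$ determines $U$ and $\pi$. Independence of $\iota$ gives $\zeta(Z\mid T)=\sqrt{Nv}\,\gamma_\iota$.

The number of $k$ with $\lceil q\pi(k)/K\rceil\ne s_k$ is at most
$$\sum_{s\le q}\big|\#\{k:s_k\le s\}-sK/q\big|.$$
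Hence $\limsup_m P(c\ne s_\iota)\le q/\sqrt K$. Also $E|\gamma_\iota-z_{s_\iota}|\to e_q$, since the $\gamma_k$ are bounded in $L^2$. Taking $K$ large gives (iv).

Finally, $Y$ consists of $m$ i.i.d. finitely-valued variables. Outside an exponentially unlikely event, $T$ therefore lies in a set of at most $Kq^K2^{H(Y)+\varepsilon N/2}$ points. Round their probabilities down to multiples of $2^{-\lceil H(Y)+\varepsilon N\rceil}$. This gives a function $f$ for which $f(W)$ and $T$ have laws exponentially close in total variation. Couple them maximally, and draw $W$ conditionally on $T$ alone. This proves (iii). ∎

## 3 Functional central limit theorem under time reversal

### 3.1 Representation of the limit

The limit is the upper expectation of
$$\mathcal R=\Big\{Q\in\mathcal P_{[0,\overline V]}:\int_0^t\Gamma(\sigma_s^2)\,ds\le0\text{ for all }t\in[0,1],\ Q\text{-a.s.}\Big\}.$$
This set contains $\mathcal P_{[V_*,\overline V]}$, and equals it when $V_*=0$.

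We approximate martingale laws by finite decision rules. Consider a finite set of labels $\theta$, with variances $v_\theta\in(0,\overline V]$. A *rule* chooses labels $\theta_j=\theta_j(c_1,\dots,c_{j-1})$ for $j\le J$, where $c_j\in[q]$. Let $\Pi$ be the polygonal path, started at zero, with increment $\sqrt{v_{\theta_j}/J}\,z_{c_j}$ on $[(j-1)/J,j/J]$.

**Proposition 3.1.** *Let $Q\in\mathcal P_{[a,\overline V]}$, let $\varphi$ be bounded and $1$-Lipschitz, and let $\theta(\cdot)$ be a Borel labelling of $[a,\overline V]$ with $|v_{\theta(u)}-u|\le\varepsilon$. For all large $J$, and all $q$ with $e_q\sqrt{J\overline V}\le\varepsilon$, there is a rule such that*
$$E[\varphi(\Pi)]\ge E_Q[\varphi]-3\sqrt\varepsilon-\varepsilon\tag{3.1}$$
*when the $c_j$ are independent and uniform.*

*Suppose also that $C^*<\infty$, $Q\in\mathcal R$, and the labels have costs with $r_{\theta(u)}\le\Gamma(u)+\varepsilon$. Then the rule can be chosen so that, for every sequence $(c_j)$,*
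$$\sum_{i\le j}r_{\theta_i}\le j\varepsilon\qquad(j\le J).\tag{3.2}$$

*Proof.* On an extension of the space, write $B=\int\sigma\,d\beta$ with $\beta$ a Brownian motion. Put $u_1=\overline V$. For $j\ge2$, let $u_j$ be the average of $\sigma^2$ over $[(j-2)/J,(j-1)/J]$. Set
$$\theta_j=\theta(u_j),\qquad c_j=\chi\big(\sqrt J(\beta_{j/J}-\beta_{(j-1)/J})\big).$$
The lagged averages converge to $\sigma^2$ in $L^1(Q\otimes dt)$. By Doob's inequality and $(\sqrt x-\sqrt y)^2\le|x-y|$, replacing $\sigma$ by $\sqrt{v_{\theta_j}}$ on the $j$th interval changes the path by at most $2\sqrt\varepsilon+o(1)$ in expected norm, as $J\to\infty$. Polygonal interpolation costs $o(1)$. Quantizing the increments costs at most $e_q\sqrt{J\overline V}$.

Thus (3.1) holds for these random labels. Under the additional assumptions, (3.2) holds almost surely, by Jensen's inequality and $\Gamma(\overline V)\le0$.

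Each $c_j$ is uniform and independent of $(\theta_1,c_1,\dots,c_{j-1},\theta_j)$. We therefore have a randomized policy in a finite decision problem. Backward induction gives a deterministic rule that is at least as good and uses only choices of positive conditional probability. ∎

### 3.2 Time reversal is the worst order

Let $\mathrm{rev}(j)=n+1-j$. The additional hypothesis is a logarithmic counterpart of (1.1): there is a law $\rho$ such that every $\mu\in\mathcal P_0$ is absolutely continuous with respect to $\rho$, and
$$\lim_{M\to\infty}\sup_{\mu\in\mathcal P_0}\int\Big(\log\frac{d\mu}{d\rho}-M\Big)^+d\mu=0.\tag{3.3}$$
This holds for the convex hull of finitely many laws, with $\rho$ their average. It implies $C^*\le\sup_\mu D(\mu\|\rho)<\infty$.

**Theorem 3.2.** *Every weak limit, as $n\to\infty$, of laws of paths $S^{P_n,\tau_n}$ with $P_n\in\mathcal P$ belongs to $\mathcal P_{[0,\overline V]}$. For every $\varphi\in\mathcal C$,*
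$$\liminf_{n\to\infty}\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\mathrm{rev}})]\ge\mathbb E^{\mathcal R}[\varphi].\tag{3.4}$$
*If (3.3) holds, or if $V_*=0$, then*
$$\lim_{n\to\infty}\sup_\tau\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\tau})]=\lim_{n\to\infty}\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\mathrm{rev}})]=\mathbb E^{\mathcal R}[\varphi].\tag{3.5}$$

*Proof.* Steps 1 and 2 locate the weak limits, which gives the upper bound in (3.5). Steps 3 to 5 prove (3.4).

**Step 1: the upper variance.** Let $Q$ be the limit along a subsequence, and drop the index $n$ from $P_n$ and $\tau_n$. Fix $0=t_0<\dots<t_k\le1$, and put
$$\Lambda_l=\{j:nt_{l-1}<j\le nt_l\},\qquad a_l^n=\frac1{|\Lambda_l|}\sum_{j\in\Lambda_l}\xi_j^2.$$
By Proposition A.1, $B$ is a $Q$-martingale, and $(a_l^n)_l$ converges in law to the vector of difference quotients of $\langle B\rangle$. Let $(a_l)_l$ be any point in the support of this limit, and fix $\varepsilon\in(0,1)$.

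The event $O=\{\max_l|a_l^n-a_l|<\varepsilon\}$ has probability bounded away from zero for large $n$. Let $\tilde P=P(\cdot\mid O)$. A quantity that is $o(n)$ in $L^1(P)$ is also $o(n)$ in $L^1(\tilde P)$.

For $j\le nt_k$, let $\kappa_j\in\mathcal P_0$ be the $P$-conditional law of $Z_j$ given $\{Z_i:i\le nt_k,\ \tau(i)<\tau(j)\}$. Set
$$\mu_l=\frac1{|\Lambda_l|}\sum_{j\in\Lambda_l}\tilde E\kappa_j\in\mathcal P_0,\qquad\tilde\mu_l=\frac1{|\Lambda_l|}\sum_{j\in\Lambda_l}\mathrm{Law}_{\tilde P}(Z_j).$$
For each Borel set $F$, the variables $1_F(Z_j)-\kappa_j(F)$ are orthogonal under $P$. Hence $\sup_F|\tilde\mu_l(F)-\mu_l(F)|=O(n^{-1/2})$. Both sequences of laws have uniformly integrable squares, so $\mathcal W_2(\mu_l,\tilde\mu_l)\to0$.

If $x_l$ is the mean of $\mu_l$, then
$$\sum_{j\in\Lambda_l}(Z_j-x_l)^2\ge\sum_{j\in\Lambda_l}\xi_j^2+2\sum_{j\in\Lambda_l}\xi_j(m_j-x_l).$$
The last sum is $o(n)$ in $L^1(P)$ by Proposition A.1(a). Taking $\tilde P$-expectations gives, for large $n$,
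$$V(\mu_l)\ge a_l-2\varepsilon.\tag{3.6}$$
Thus $a_l\le\overline V$. Since the partition and the support point were arbitrary, $Q\in\mathcal P_{[0,\overline V]}$. If $V_*=0$, this says that $Q\in\mathcal R$.

**Step 2: the cumulative constraint.** Assume (3.3), and put $\lambda_l=(1-\varepsilon)\mu_l+\varepsilon\rho$. For $j\in\Lambda_l$, let
$$L_j=\log\frac{d\kappa_j}{d\lambda_l}(Z_j).$$
The positive parts of the $L_j$ are uniformly integrable by (3.3). So are the negative parts, since $P(L_j<-x)\le2^{-x}$. In chronological order, the variables $L_j-D(\kappa_j\|\lambda_l)$ are martingale differences. Their sum is therefore $o(n)$ in $L^1(P)$.

Let $D_n$ be the relative entropy of $\mathrm{Law}_{\tilde P}(Z_j:j\le nt_k)$ with respect to $\bigotimes_l\lambda_l^{\otimes\Lambda_l}$. The event $O$ depends only on these coordinates. Also $D(\kappa_j\|\lambda_l)\le D(\kappa_j\|\mu_l)-\log(1-\varepsilon)$. By the definitions of $\mu_l$ and $C$,
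$$D_n=\log\frac1{P(O)}+\tilde E\sum_jL_j\le\sum_l|\Lambda_l|\,C(\mu_l)-n\log(1-\varepsilon)+o(n).$$

Now expand $D_n$ in the order $Z_1,Z_2,\dots$. Apply (2.3) under $\tilde P$ on each $\Lambda_l$, with the original predictors $m_j$. Together with (2.2), this gives for large $n$
$$D_n\ge\sum_l|\Lambda_l|\,R_{\tilde\mu_l}(a_l+\varepsilon)\ge\sum_l|\Lambda_l|\,R_{\mu_l}(a_l+2\varepsilon).$$

By (3.6), $v_l=(a_l+2\varepsilon)\wedge V(\mu_l)$ is within $2\varepsilon$ of $a_l$. Moreover, $\Gamma(v_l)\le R_{\mu_l}(a_l+2\varepsilon)-C(\mu_l)$. This remains true if $V(\mu_l)=0$, since then $V_*=0$ and the right side is zero. Let $n\to\infty$ and then $\varepsilon\to0$. Lower semicontinuity yields
$$\sum_l(t_l-t_{l-1})\Gamma(a_l)\le0.$$

This inequality thus holds $Q$-a.s. for the difference quotients of $\langle B\rangle$. Apply it to the dyadic partitions of $[0,t]$, for rational $t$. Lebesgue's differentiation theorem and Fatou's lemma give $\int_0^t\Gamma(\sigma_s^2)\,ds\le0$. As $\Gamma$ is bounded below, the integral is finite and continuous in $t$. Hence $Q\in\mathcal R$.

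**Step 3: construction in reversed time.** We no longer assume (3.3). Fix $Q\in\mathcal R$ and a bounded $1$-Lipschitz $\varphi$. Two distinct members of $\mathcal P_0$ provide a rate $\alpha>0$ in (C). Take $\varepsilon>0$ so small that $\delta=5\varepsilon/\alpha<1/2$.

Cut $[0,\overline V]$ into finitely many closed intervals of positive length at most $\varepsilon/2$. If $C^*<\infty$, choose a minimizer $u$ of $\Gamma$ on each interval, and apply Proposition 2.4 to $(u,\Gamma(u))$ with tolerance $\varepsilon/2$. If $C^*=\infty$, apply it to $(u,0)$ for any $u$ in the interval. By repetition, we may assume that these codes have a common length $L$.

Use the codes as labels in Proposition 3.1. Take $J\ge1/\varepsilon$ so large that $H(Y)\le\varepsilon JL$ for each code. We obtain $q$ and a rule satisfying (3.1) and (3.2). When $C^*=\infty$, (3.2) is automatic.

Put $m=\lfloor(1-\delta)n/(JL)\rfloor$, $N=mL$ and $N_0=n-JN$. For large $n$, we have $\delta n\le N_0\le2\delta n$. Let $\Sigma_0$ be a uniform string of $\lceil4\varepsilon n\rceil$ bits. Transmit it by (C) in a block $Z^0$ of length $N_0$.

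For $j=1,\dots,J$, use the joint law of Proposition 2.5 for the code $\theta_j(c_1,\dots,c_{j-1})$ as follows.

1. Remove a string $W_j$, of the length specified in (iii), from the front of $\Sigma_{j-1}$.
2. With fresh randomness, draw $(T_j,U_j,Z^j,c_j)$ from its conditional law given $W=W_j$.
3. Put $U_j$ in front of the remaining string, and call the result $\Sigma_j$.

The string never runs out when $n$ is large. Indeed, stage $j$ shortens it by at most $N(r_{\theta_j}+\varepsilon)+1$. By (3.2), its length before any stage is at least $2\varepsilon n+2\varepsilon N-J$. The length of $W_j$ is at most $\varepsilon n+\varepsilon N+1$.

Define $(X_n,X_{n-1},\dots,X_1)=(Z^0,Z^1,\dots,Z^J)$. Continue after time $n$ with independent variables having a fixed law in $\mathcal P_0$. Let $P$ be the resulting law.

**Step 4: $P$ belongs to $\mathcal P$.** We claim that $c_1,\dots,c_j$ are independent and uniform, and that, given them, $\Sigma_j$ is a uniform string of a determined length.

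Suppose this holds for $j-1$, and condition on $c_{<j}$. Then $W_j$ is uniform and independent of the remaining string. So $(W_j,T_j,U_j,Z^j,c_j)$ has exactly the law in Proposition 2.5 and is independent of that remainder. Property (i) proves the claim for $j$.

The same argument shows that, given $(c_{\le j},\Sigma_j)$, the block $Z^j$ has the conditional law of $Z$ given $U=U_j$. This is a product of members of $\mathcal P_0$. The law of $Z^0$ given $\Sigma_0$ is also such a product.

The blocks $Z^{j+1},\dots,Z^J$ are generated from $(c_{\le j},\Sigma_j)$ and fresh randomness. Conditioning on them as well therefore does not change the law of $Z^j$. These are exactly the blocks that precede $Z^j$ chronologically. Hence $P\in\mathcal P$, by Section 2.1.

**Step 5: the centred path.** The pair $(c_{<j},T_j)$ can be recovered from $Z^0,\dots,Z^{j-1}$ with exponentially small error probability. First decode $\Sigma_0$. Then alternately use (iii) to recover $T_i$ and (ii) to recover $(U_i,c_i)$, and with it $\Sigma_i$.

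By Proposition A.2(b), adding $(c_{<j},T_j)$ to the conditioning changes each conditional mean in block $j$ by an exponentially small amount in $L^1$. Given this pair and $Z^0,\dots,Z^{j-1}$, the block $Z^j$ has the conditional law of $Z$ given $T=T_j$, by the conditional independence in (iii). Its centred sum is then exactly the one in (iv).

Write $S=S^{P,\mathrm{rev}}$ and $t_j=(N_0+jN)/n$. Summing (iv) over the blocks gives
$$\limsup_{n\to\infty}E\max_{j\le J}\Big|S_{t_j}-S_{t_0}-\sqrt{JN/n}\;\Pi_{j/J}\Big|\le2e_q\sqrt{J\overline V}\le2\varepsilon.$$
We also have $|t_j-j/J|\le2\delta$ and $1-\sqrt{JN/n}\le2\delta$. Doob's inequality gives $E\|\Pi\|\le2\sqrt{\overline V}$. Therefore
$$\limsup_{n\to\infty}E\|S-\Pi\|\le2\varepsilon+2\varpi(2\delta+\varepsilon)+4\delta\sqrt{\overline V}.$$
Combine this with (3.1) and let $\varepsilon\to0$. This proves (3.4). ∎

**Remark 3.3.** The law of Brownian motion with variance $V_*$ belongs to $\mathcal R$. So (3.4) and Proposition 2.2 give, without (3.3),
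$$\lim_{n\to\infty}\inf_{P\in\mathcal P}E_P\big[(S_1^{P,\mathrm{rev}})^2\big]=-\mathbb E^{\mathcal R}[-B_1^2]=V_*.\tag{3.7}$$

If $V_*>0$, then $\mathbb E^{\mathcal R}$ is not a $G$-expectation. By (3.7), its lower variance would have to be $V_*$. However, the midpoint $\mu$ of two distinct members of $\mathcal P_0$ satisfies $\Gamma(V(\mu))\le-C(\mu)<0$. For $t$ near $1$, the set $\mathcal R$ therefore contains the Gaussian martingale with variance rate $V(\mu)$ before $t$ and $V_*/2$ afterwards.

## 4 Functional central limit theorem under a small backlog

The *backlog* of a permutation is
$$d(\tau)=\max_{k\le n}\big|[k]\setminus\tau([k])\big|=\max_{k\le n}\big|\tau([k])\setminus[k]\big|.$$
It is the largest number of the first $k$ observations that are still missing after $k$ reports. Condition (3.3) is not assumed in this section.

**Theorem 4.1.** *Let $d_n\to\infty$ be integers with $d_n=o(n)$. Let $\tau_n^\circ$ reverse each consecutive block of $d_n$ indices, and fix the leftover indices. Then, for every $\varphi\in\mathcal C$,*
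$$\lim_{n\to\infty}\sup_{d(\tau)\le d_n}\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\tau})]=\lim_{n\to\infty}\sup_{P\in\mathcal P}E_P[\varphi(S^{P,\tau_n^\circ})]=\mathbb E^{\mathcal P_{[V_*,\overline V]}}[\varphi].$$

*Proof.* We begin with the upper bound. Let $Q$ be a weak limit along orders with $d(\tau)\le d_n$. By Theorem 3.2, it suffices to show that $\sigma^2\ge V_*$. We may assume $V_*>0$, and then $C^*<\infty$.

Fix $k<\ell$ and condition on $\mathcal F_k$. The law of the subsequent coordinates is in $\mathcal P$. Apply Proposition 2.2 to the coordinates in $\tau([\ell])\setminus[k]$, of which there are at least $\ell-k$. Use the predictor $0$ for those in $A=\tau([k])\setminus[k]$, and $m_j$ for the others. Since $|A|\le d_n$,
$$E_P\Big[\sum_{k<j\le\ell}\xi_j^2\,\Big|\,\mathcal F_k\Big]\ge(\ell-k)V_*-d_n\sup_{\mu\in\mathcal P_0}\int x^2\,d\mu.\tag{4.1}$$

Next we show that $\sum_{j\le k}\xi_j^2$ is nearly $\mathcal F_k$-measurable. This is clear if $A$ is empty. Otherwise, let $\mu$ be the average law of the coordinates in $A$. The chronological chain rule gives
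$$I(X_A;\mathcal F_k)\le E\,D\big(\mathrm{Law}(X_A\mid\mathcal F_k)\,\|\,\mu^{\otimes A}\big)\le d_nC^*=o(n).$$
For $j\le k$ with $\tau(j)\le k$, put $\mathcal H_j=\sigma(Z_i:i<j,\ \tau(i)\le k)$ and $\xi_j'=Z_j-E_P[Z_j\mid\mathcal H_j]$. Summing over these $j$,
$$\sum_jI(Z_j;Z_{<j}\mid\mathcal H_j)\le\sum_jI(Z_j;X_A\mid\mathcal H_j)\le I(X_A;\mathcal F_k).$$
Proposition A.2(a) yields $\sum_jE(\xi_j-\xi_j')^2=o(n)$. At most $d_n$ indices $j\le k$ were omitted. So $\sum_{j\le k}\xi_j^2$ is within $o(n)$, in $L^1$, of an $\mathcal F_k$-measurable variable.

Let $s_1,\dots,s_p\le s<t$, and let $g\ge0$ be bounded and Lipschitz. Passing to the limit in (4.1), we obtain
$$E_Q\Big[g(\langle B\rangle_{s_1},\dots,\langle B\rangle_{s_p})\big(\langle B\rangle_t-\langle B\rangle_s-V_*(t-s)\big)\Big]\ge0.$$
Thus $\langle B\rangle_t-V_*t$ is a submartingale in its own filtration. It is continuous and of finite variation, so its Doob–Meyer martingale part vanishes. Hence it is nondecreasing, as required.

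We turn to the lower bound for $\tau_n^\circ$, whose backlog is at most $d_n$. By (3.7), a block of length $d_n$ can be given a law from $\mathcal P$ whose reversed centred sum has variance $d_n(V_*+o(1))$. An i.i.d. law gives variance $d_n\overline V$. After division by $d_n$, the squares of these sums are uniformly integrable, by Proposition A.1.

Fix $Q\in\mathcal P_{[V_*,\overline V]}$ and a bounded $1$-Lipschitz $\varphi$. Take a rule from Proposition 3.1 whose labels are a finite $\varepsilon$-net of positive numbers in $[V_*,\overline V]$. Form $J$ consecutive groups of $\lfloor n/(Jd_n)\rfloor$ blocks. Given the earlier groups, fill group $j$ with independent blocks of the two kinds, in proportions that give variance $v_{\theta_j}+o(1)$ per coordinate. Let $\gamma_j$ be its centred sum divided by $\sqrt{nv_{\theta_j}/J}$, and set $c_j=\chi(\gamma_j)$. Fill all remaining coordinates independently with a fixed law in $\mathcal P_0$.

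The groups occur in the same order chronologically and under $\tau_n^\circ$. Hence the law belongs to $\mathcal P$, and the conditional means are those of the individual blocks. By Lindeberg's theorem, $\gamma_j$ is asymptotically standard normal given the earlier groups. So $(c_j)$ is asymptotically uniform on $[q]^J$, and
$$\limsup_{n\to\infty}E\|S^{P,\tau_n^\circ}-\Pi\|\le\varepsilon+\varpi(2/J).$$
Use (3.1), and let $J\to\infty$ and then $\varepsilon\to0$. ∎

We can now say when the limit of Guo and Li is unchanged.

**Corollary 4.2.** *Suppose $\underline V>0$. Call $(\tau_n)$ admissible if (1.2) holds for all bounded Lipschitz $\varphi$.*

(a) *Every admissible sequence satisfies $d(\tau_n)=o(n)$.*

(b) *All sequences with $d(\tau_n)=o(n)$ are admissible if and only if $V_*=\underline V$.*

*Proof.* (a) Suppose $d(\tau_n)\ge\varepsilon n$ along a subsequence. We may assume that the maximum is attained at $k=k_n$, with $k/n\to s$. Pair each $i\in[k]\setminus\tau_n([k])$ with a different $i'\in\tau_n([k])\setminus[k]$.

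Give $X_i$ a law $\mu\in\mathcal P_0$ of variance $\underline V$. Draw $X_{i'}$ from one of two distinct laws $\kappa_1,\kappa_2\in\mathcal P_0$, according to whether $X_i$ exceeds its mean. Give all other coordinates the law $\mu$, and make the pairs and unpaired coordinates independent. This defines $P\in\mathcal P$.

For a Borel set $F$,
$$\mathrm{Cov}(X_i,1_F(X_{i'}))=E(X_i-EX_i)^+\,\big(\kappa_1(F)-\kappa_2(F)\big).$$
So $E[X_i\mid X_{i'}]$ has a fixed variance $\eta>0$. Hence
$$E_P\big(S^{P,\tau_n}_1-S^{P,\tau_n}_{k/n}\big)^2\le(1-k/n)\underline V-\varepsilon\eta.$$
Thus (1.2) fails for $\varphi(\omega)=-(\omega_1-\omega_s)^2$. By Section 2.1, it fails for some bounded Lipschitz functional.

(b) Theorem 4.1 gives necessity. When $V_*=\underline V$, it also gives the upper bound in (1.2).

For the lower bound, take a rule from Proposition 3.1 with labels in $[\underline V,\overline V]$. Split $[n]$ into $J$ nearly equal intervals. Call $i$ good if $i$ and $\tau_n^{-1}(i)$ lie in the same interval. All but $o(n)$ indices are good.

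Draw the other coordinates independently from a fixed law in $\mathcal P_0$. Their contribution is negligible by Doob's inequality. Given the earlier intervals, draw the good coordinates of interval $j$ i.i.d. from a member of $\mathcal P_0$ with variance $v_{\theta_j}$, and obtain $c_j$ by quantizing their standardized sum. The last paragraph of the preceding proof now applies. ∎

## 5 Applications and examples

### 5.1 Applications: two-armed bandit with delayed reports

Let $\mathcal P_0$ be the convex hull of two distinct reward laws with finite variances. Then $\mathcal P$ is the set of reward laws of randomized strategies, and (3.3) holds. The conditioning uses the reported rewards only.

**Gaussian arms.** Suppose both arms are non-degenerate Gaussian laws. Then $\underline V$ is the smaller of their variances. Concavity of entropy gives $h(\kappa)\ge\frac12\log(2\pi e\underline V)$ on $\mathcal P_0$. Hence
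$$C(\mu)\le h(\mu)-\tfrac12\log(2\pi e\underline V),$$
and (2.1) gives $V_*=\underline V$. By Corollary 4.2, the limit (1.2) holds if and only if the backlog is $o(n)$.

**Bernoulli arms.** Suppose the success probabilities are $a$ and $1-a$, where $0<a<1/2$. Let $h_2$ be the binary entropy, and define $\psi$ on $[0,1/4]$ by $\psi(p(1-p))=h_2(p)$. The expansion
$$\psi(v)=1-\frac1{\ln2}\sum_{k\ge1}\frac{(1-4v)^k}{2k(2k-1)}$$
shows that $\psi$ is increasing and concave.

If $\mu\in\mathcal P_0$ has success probability $p$, then $C(\mu)=h_2(p)-h_2(a)$. Jensen's inequality gives $R_\mu(v)\ge h_2(p)-\psi(v)$. A binary symmetric channel gives equality for $p=1/2$. Therefore $\Gamma=h_2(a)-\psi$ and $V_*=\underline V=a(1-a)$.

Again (1.2) holds exactly when the backlog is $o(n)$. Under time reversal, the limit consists of the martingale laws with
$$0\le\sigma_t^2\le\tfrac14,\qquad\int_0^t\psi(\sigma_s^2)\,ds\ge t\,h_2(a)\quad(0\le t\le1).$$

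### 5.2 Examples

An arbitrarily small mean-uncertainty can remove almost all of the lower variance.

**Example 5.1.** Let one arm be uniform on $\{0,1\}$ and the other uniform on $\{\delta,1+\delta\}$, where $0<\delta<1$. Then
$$\underline V=\tfrac14,\qquad\overline V=\tfrac14(1+\delta^2),\qquad V_*\le\tfrac14\delta^2.$$

Indeed, the even mixture $\mu$ has $C(\mu)=1$, since the supports are disjoint. Revealing the integer part of the reward shows that $R_\mu(\delta^2/4)\le1$.

For a large mean-uncertainty, the role of the variance is taken by the entropy power.

**Example 5.2.** Let $Y$ have finite variance and finite differential entropy $h_0$. Let $\mathcal P_0$ consist of the laws of $Y+U$, where $U$ is independent of $Y$ and $|U|\le M$. Then $\underline V=\mathrm{Var}(Y)$, whereas
$$\lim_{M\to\infty}V_*=\frac{2^{2h_0}}{2\pi e}.$$
In particular, $V_*=\underline V$ for every $M>0$ if and only if $Y$ is Gaussian.

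Every member of $\mathcal P_0$ has entropy at least $h_0$. So $C(\mu)\le h(\mu)-h_0$, and (2.1) gives $V_*\ge2^{2h_0}/(2\pi e)$.

Conversely, let $U$ have the law $N(0,M)$ conditioned on $[-M,M]$. Then $\mathrm{Var}(U)\sim M$ and $2^{2h(U)}\sim2\pi eM$. The law $\mu$ of $Y+U$ satisfies $C(\mu)\ge h(\mu)-h_0\ge h(U)-h_0$. By (2.1), $V_*\le V(\mu)2^{-2C(\mu)}$, which gives the limit.

Finally, bounded relative entropy cannot replace (3.3).

**Example 5.3.** For integers $k\ge1$ and $1\le a\le2^k$, let
$$\kappa_{k,a}=\Big(1-\frac1k\Big)\mathrm{Unif}[0,1]+\frac1k\,\mathrm{Unif}\big[1+(a-1)2^{-k},\,1+a2^{-k}\big].$$
Let $\mathcal P_0$ be their closed convex hull, and let $\rho=\mathrm{Unif}[0,2]$. Then $\sup_{\mu\in\mathcal P_0}D(\mu\|\rho)\le2$, but (3.5) fails.

We have $D(\kappa_{k,a}\|\rho)\le(1-1/k)+(k+1)/k=2$. The bound extends to $\mathcal P_0$ by convexity and lower semicontinuity. Thus $C^*\le2$ and $h(\mu)\ge-1$. By (2.1),
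$$\Gamma(v)\ge\tfrac12\log(v_0/v),\qquad v_0=1/(128\pi e).$$
Jensen's inequality shows that $\langle B\rangle_1\ge v_0$ almost surely under every law in $\mathcal R$.

Choose $\varepsilon>0$ and $p\in\mathbb N$ with $4\varepsilon+4^{-p}\le v_0/2$. Let the first $n-\lfloor\varepsilon n\rfloor$ coordinates be i.i.d. with law $\mathrm{Unif}[0,1]\in\mathcal P_0$. Let $a\le2^{pn}$ encode the first $p$ binary digits of each of them. Given $a$, draw the remaining coordinates independently from $\kappa_{pn,a}$.

With probability tending to $1-e^{-\varepsilon/p}>0$, one of the last $\lfloor\varepsilon n\rfloor$ coordinates exceeds $1$ and reveals $a$. On this event, in reversed order, $|\xi_j|\le2^{-p}$ for every $j>\varepsilon n$. Since $|\xi_j|\le2$ always, a subsequential limit $Q$ satisfies $Q(\langle B\rangle_1\le v_0/2)>0$.

Now consider the bounded continuous functional
$$\varphi_J(\omega)=\Big(v_0-\sum_{j\le J}(\omega_{j/J}-\omega_{(j-1)/J})^2\Big)^+.$$
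The sum converges to $\langle B\rangle_1$ in $L^2$, uniformly over $\mathcal P_{[0,\overline V]}$. Hence $\mathbb E^{\mathcal R}[\varphi_J]\to0$, while $\lim_JE_Q[\varphi_J]>0$. So (3.5) fails for $\varphi_J$ when $J$ is large.

## Appendix: Estimates for martingales and conditional means

**Proposition A.1.** *Consider a family of martingale difference sequences $(\xi_j)_{j\le n}$, of varying lengths $n$.*

(a) *If the $\xi_j$ are uniformly integrable, then $E|\sum_j\xi_j|=o(n)$, uniformly over the family.*

(b) *Suppose the $\xi_j^2$ are uniformly integrable. Let $S$ and $[S]$ be the polygonal paths with values $n^{-1/2}\sum_{j\le k}\xi_j$ and $n^{-1}\sum_{j\le k}\xi_j^2$ at $k/n$. Then the pairs $(S,[S])$ are tight, and $\|S\|^2$ and $[S]_1$ are uniformly integrable. Every weak limit as $n\to\infty$ has the form $(B,\langle B\rangle)$, with $B$ a continuous martingale.*

*Proof.* Let $\xi_j'$ be $\xi_j1_{\{|\xi_j|\le M\}}$ minus its conditional mean, and let $\xi_j''=\xi_j-\xi_j'$. Then
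$$E\Big|\sum_j\xi_j\Big|\le M\sqrt n+2n\sup E[|\xi_j|;|\xi_j|>M],$$
which proves (a).

For the corresponding paths, the inequalities of Burkholder and Doob give
$$E|S_t'-S_s'|^4\le\mathrm{const}\cdot M^4|t-s|^2,\qquad E\|S''\|^2\le4\sup E[\xi_j^2;|\xi_j|>M].$$
Similarly, $[S]$ is an $M^2$-Lipschitz path plus a remainder whose expected norm is uniformly small for large $M$. Tightness and uniform integrability follow. At grid times, $S$ and $S^2-[S]$ are martingales. Both properties pass to the limit by uniform integrability. ∎

**Proposition A.2.** *Let $Z$ have law in $\mathcal P_0$, let $\mathcal H$ be a $\sigma$-field, and put $\Delta=E[Z\mid\mathcal H,Y]-E[Z\mid\mathcal H]$.*

(a) *For every $M>0$,*
$$E\Delta^2\le4M^2I(Z;Y\mid\mathcal H)+2E[Z^2;|Z|>M].$$
*Consequently, for at most $n$ such terms with total information $o(n)$, we have $\sum E\Delta^2=o(n)$.*

(b) *If $Y$ is finitely-valued and $\hat Y$ is an $\mathcal H$-measurable estimate of it, then $E|\Delta|\le2\|Z\|_2\,P(Y\ne\hat Y)^{1/2}$.*

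*Proof.* For (a), split $Z$ according to whether $|Z|\le M$. Apply Pinsker's inequality to the bounded part. For the other part, use that $Z\mapsto\Delta$ is an orthogonal projection. The consequence follows from (1.1).

For (b), write $\mathrm{sign}\,\Delta=g(Y)$, where each $g(y)$ is $\mathcal H$-measurable and bounded by $1$. Since $E[\Delta g(\hat Y)]=0$, we have $E|\Delta|=E[\Delta(g(Y)-g(\hat Y))]$. Now apply the Cauchy–Schwarz inequality. ∎
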